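\documentclass{article}
\usepackage[comma,numbers,square,sort&compress]{natbib}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pf}{\noindent{\bf Proof}. }
\newcommand{\epf}{\hfill\rule{4pt}{8pt}\medskip}

\begin{document}

\title{A Short Proof of Disturbance Observer Based Coordination under Switching Connected Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang showed that two disturbance observer based protocols make heterogeneous linear agents track a linear leader despite local disturbances generated by known linear systems. The followers are stabilizable, their regulator equations are solvable, and the topology switches among finitely many connected graphs that are undirected among the followers. We give a short, self-contained proof of both theorems. It never shows that a state estimate converges, since tracking needs only the output errors of the observers to vanish. One explicit Gramian, which may be singular, then gives every observer gain. The proof uses no Riccati equation, pole placement or observability test. It covers the original gains, and the original detectability and dwell-time hypotheses are not needed for convergence of the tracking errors.
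\end{abstract}

\section{Introduction}

In leader-following coordination, a group of agents has to reproduce a signal that only some of them can measure. For heterogeneous linear agents, the usual design lets each follower run a copy of the leader, couples these copies through the network, and feeds each copy to a local regulator \cite{wieland,huang}. Tang \cite{tang} treated switching connected graphs and possibly unbounded local disturbances by adding a disturbance observer based (DOB) compensator to each agent. The main result of that paper, Theorem 1, concerns an output feedback protocol, and Theorem 2 concerns a reduced-order variant. The proof takes a positive definite solution of a matrix inequality from the literature, diagonalizes the graph matrix on each switching interval, and applies a cascade lemma to the stacked estimation errors.

Parts of this argument have shorter or alternative versions. Common quadratic Lyapunov functions for switching connected graphs appear in \cite{hong,valcher}, and such a function can be differentiated without diagonalizing anything. The coupling gain can be taken from a Riccati equation \cite{tuna}, a shifted matrix inequality \cite{wen}, or the inverse of a weighted Gramian, as in the recent work \cite{chen} on jointly connected graphs. The shortest treatment of the regulation step that we know is Huang's \cite{huang}, by certainty equivalence.

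The shortest proof we can assemble from these works still begins by making every estimate converge to the true state. It therefore needs three results of linear systems theory. The first turns detectability of the leader into a \emph{positive definite} matrix for the distributed observer. The second supplies stabilizing gains for the local observers. The third is a rank test that passes detectability on to the reduced-order observer. The present proof removes all three, by two observations.
\begin{itemize}
\item The estimates of an agent obey the equations of the agent and its exosystems, up to correction terms that contain only output errors. If we apply the regulator equations to the estimates, tracking follows as soon as these output errors vanish (Lemma \ref{lem:reg}).
\item Output errors are controlled by a positive \emph{semi}definite matrix, which can be written down for any pair of matrices (Lemma \ref{lem:obs}). Nothing has to be proved invertible. The same lemma with one follower designs both local observers.
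\end{itemize}

The individual tools are not new. The shifted Gramian is that of Bass's stabilization method, which Armstrong \cite{armstrong} extended to singular Gramians. The dissipation inequality is the common Lyapunov function computation of \cite{hong,tang}. Comparing an agent with its own reference generator is an idea of \cite{wieland}, and Lemma \ref{lem:graph} is the familiar path bound \cite{diaconis}. Our contribution is to combine them so that state estimation drops out of the proof. No result of the cited papers is used below.

Section 2 states the problem and Section 3 contains the complete proof. Section 4 works out an example, and Section 5 concludes.

Notations: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\col(\cdot)$ stacks its arguments, and $\diag\{\cdot\}$ is a block diagonal matrix. For symmetric matrices, $P\le Q$ means that $Q-P$ is positive semidefinite. We write $o(1)$ for a piecewise continuous function that tends to zero as $t\to\infty$.

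\section{Problem formulation}

The followers, their disturbances and the leader (agent $0$) are
\begin{align}
\dot x_i&=A_ix_i+B_iu_i+E_id_i, & y_i&=C_ix_i+D_iu_i, \label{follower}\\
\dot d_i&=S_id_i, & i&=1,\dots,N, \label{disturbance}\\
\dot r&=S_0r, & y_0&=F_0r. \label{leader}
\end{align}
All matrices are real and constant, and all outputs lie in $\mathbb R^l$. The agents communicate over a graph on $\{0,\dots,N\}$ with weights $a_{ij}(t)\ge0$. Here $a_{ij}(t)>0$ means that there is an edge from $j$ to $i$, so that follower $i$ hears agent $j$. The weights switch finitely often on each bounded time interval.

\begin{assumption}\label{ass:graph}
The weighted graph switches within a finite family. In each member, $a_{ij}=a_{ji}$ for $i,j\ge1$, and there is a path from the leader to every follower.
\end{assumption}

\begin{assumption}\label{ass:reg}
For each $i=1,\dots,N$, there is $K_{i1}$ such that $A_i+B_iK_{i1}$ is Hurwitz, and there are solutions of the regulator equations
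\begin{equation}\label{regulator}
\begin{aligned}
X_{i1}S_i&=A_iX_{i1}+B_iU_{i1}+E_i, &\qquad 0&=C_iX_{i1}+D_iU_{i1},\\
X_{i2}S_0&=A_iX_{i2}+B_iU_{i2}, & F_0&=C_iX_{i2}+D_iU_{i2}.
\end{aligned}
\end{equation}
\end{assumption}
As in \cite{tang}, we fix any such matrices and put
\[
K_{i2}=U_{i1}-K_{i1}X_{i1},\qquad K_{i3}=U_{i2}-K_{i1}X_{i2}.
\]

A distributed control law solves the coordination problem if {\it for every initial state of the closed loop, $e_i=y_i-y_0\to0$ as $t\to\infty$ for $i=1,\dots,N$.}

\begin{remark}\label{rem:hyp}
These are Assumptions 1 and 2 of \cite{tang}, together with the stabilizability that is invoked there to choose $K_{i1}$. That paper also assumes a positive dwell time, that $S_0,\dots,S_N$ have no eigenvalue with negative real part, that $(F_0,S_0)$ is detectable, and (its Assumption 3) that each pair
\begin{equation}\label{augmented}
\tilde C_i=\begin{bmatrix}C_i&0\end{bmatrix},\qquad
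\tilde A_i=\begin{bmatrix}A_i&E_i\\0&S_i\end{bmatrix}
\end{equation}
is detectable. We do not use these further hypotheses.
\end{remark}

\section{Main results}

We first make the output errors of an observer vanish, and then show that this is enough for tracking. Assumption \ref{ass:graph} enters through the following inequality and the boundedness of the weights.

\begin{lemma}\label{lem:graph}
Under Assumption \ref{ass:graph}, there is $\lambda>0$ such that, for all $t$ and all vectors $w_0=0,w_1,\dots,w_N$,
\begin{equation}\label{graph}
\sum_{i=1}^N\sum_{j=0}^N a_{ij}(t)\,w_i^T(w_i-w_j)\ \ge\ \lambda\sum_{i=1}^N\|w_i\|^2 .
\end{equation}
\end{lemma}
\pf By symmetry, the left side equals $Q=\sum_{0\le j<i\le N}a_{ij}\|w_i-w_j\|^2$. Let $a$ be the least positive weight in the family. Each $w_i$ is a sum of at most $N$ differences along a simple path from $0$ to $i$, so $\|w_i\|^2\le NQ/a$ by the Cauchy--Schwarz inequality. Take $\lambda=a/N^2$.
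\epf

From now on, $\lambda$ is any positive number for which \eqref{graph} holds.

\begin{lemma}\label{lem:obs}
Let $S\in\mathbb R^{n\times n}$ and $F\in\mathbb R^{k\times n}$ be arbitrary. There are $\alpha>0$, a symmetric $P\ge0$ and a matrix $L$ such that
\begin{equation}\label{gain}
PS+S^TP+2\alpha P\le 2F^TF,\qquad PL=-\lambda^{-1}F^T .
\end{equation}
For any such $L$, every solution of
\begin{equation}\label{error}
\dot z_i=Sz_i+LF\sum_{j=0}^Na_{ij}(t)(z_i-z_j),\qquad i=1,\dots,N,\quad z_0=0,
\end{equation}
satisfies $Fz_i\to0$ for all $i$.
\end{lemma}
\pf Take $\alpha>\|S\|$ and
\[
P=2\int_0^\infty e^{-2\alpha s}\,e^{-S^Ts}F^TFe^{-Ss}\,ds\ \ge0 .
\]
Integrating the derivative of the integrand gives $PS+S^TP+2\alpha P=2F^TF$. By this identity, $Pz=0$ implies $\|Fz\|^2=0$. Hence the range of $F^T$ lies in $(\ker P)^\perp$, which is the range of $P$, and the equation for $L$ is solvable.

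Now assume \eqref{gain}, and put $w_i=Fz_i$ and $V=\sum_iz_i^TPz_i$. The function $V$ is continuous, and between switches \eqref{graph} gives
\[
\dot V\le-2\alpha V+2\sum_i\|w_i\|^2-\frac2\lambda\sum_{i,j}a_{ij}\,w_i^T(w_i-w_j)\le-2\alpha V .
\]
Thus $V\to0$. Since $\|Pz_i\|^2\le\|P\|V$, we get $Fz_i=-\lambda L^TPz_i\to0$.
\epf

For a single follower with $a_{10}=1$, the lemma says that
\begin{equation}\label{single}
\text{every pair $(F,S)$ has a gain $L$ with } Fe^{(S+LF)t}\to0 .
\end{equation}

The next lemma concerns one agent and does not involve the graph.

\begin{lemma}\label{lem:reg}
Under Assumption \ref{ass:reg}, let $u=K_{i1}\xi+K_{i2}\zeta+K_{i3}\eta$, where
\[
\dot\xi=A_i\xi+B_iu+E_i\zeta+o(1),\qquad
\dot\zeta=S_i\zeta+o(1),\qquad
\dot\eta=S_0\eta+o(1).
\]
Then $C_i\xi+D_iu-F_0\eta\to0$.
\end{lemma}
\pf Put $p=\xi-X_{i1}\zeta-X_{i2}\eta$, so that $u=K_{i1}p+U_{i1}\zeta+U_{i2}\eta$. By \eqref{regulator},
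\[
\dot p=(A_i+B_iK_{i1})p+o(1),\qquad
C_i\xi+D_iu-F_0\eta=(C_i+D_iK_{i1})p .
\]
Since $A_i+B_iK_{i1}$ is Hurwitz, variation of constants gives $p\to0$.
\epf

Both protocols of \cite{tang} contain the distributed observer
\begin{equation}\label{observer}
\dot\eta_i=S_0\eta_i+L_0F_0\sum_{j=0}^Na_{ij}(t)(\eta_i-\eta_j),\qquad \eta_0=r .
\end{equation}
Let $L_0$ be any gain satisfying \eqref{gain} for $(F,S)=(F_0,S_0)$. The errors $z_i=\eta_i-r$ obey \eqref{error}, and the coupling term is a combination of the $F_0z_j$ with bounded coefficients. Lemma \ref{lem:obs} therefore gives
\begin{equation}\label{eta}
F_0\eta_i-y_0\to0,\qquad \dot\eta_i=S_0\eta_i+o(1).
\end{equation}

The output feedback protocol consists of \eqref{observer} and
\begin{equation}\label{law1}
\begin{aligned}
\dot\xi_i&=A_i\xi_i+B_iu_i+E_i\zeta_i-L_{i1}(y_i-\hat y_i), &\quad \hat y_i&=C_i\xi_i+D_iu_i,\\
\dot\zeta_i&=S_i\zeta_i-L_{i2}(y_i-\hat y_i),\\
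u_i&=K_{i1}\xi_i+K_{i2}\zeta_i+K_{i3}\eta_i .
\end{aligned}
\end{equation}
With the notation \eqref{augmented}, write $A_{ci}=\tilde A_i+\col(L_{i1},L_{i2})\tilde C_i$.

\begin{theorem}\label{thm1}
Under Assumptions \ref{ass:graph} and \ref{ass:reg}, there are gains for which \eqref{observer}, \eqref{law1} solves the coordination problem. One may take any $L_0$ satisfying \eqref{gain} for $(F_0,S_0)$, and any $L_{i1},L_{i2}$ with $\tilde C_ie^{A_{ci}t}\to0$.
\end{theorem}
\pf Such gains exist by Lemma \ref{lem:obs} and \eqref{single}. The error $z=\col(\xi_i-x_i,\zeta_i-d_i)$ obeys $\dot z=A_{ci}z$, so $\hat y_i-y_i=\tilde C_iz\to0$. By this and \eqref{eta}, Lemma \ref{lem:reg} applies to $(\xi_i,\zeta_i,\eta_i)$ and gives $\hat y_i-F_0\eta_i\to0$. Hence
\[
e_i=(y_i-\hat y_i)+(\hat y_i-F_0\eta_i)+(F_0\eta_i-y_0)\to0 .
\]
\epf

When $x_i$ is measured, the reduced-order protocol consists of \eqref{observer} and
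\begin{equation}\label{law2}
\begin{aligned}
\dot\zeta_i&=(S_i+L_iE_i)\zeta_i+(L_iA_i-S_iL_i-L_iE_iL_i)x_i+L_iB_iu_i,\\
u_i&=K_{i1}x_i+K_{i2}(\zeta_i-L_ix_i)+K_{i3}\eta_i .
\end{aligned}
\end{equation}

\begin{theorem}\label{thm2}
Under Assumptions \ref{ass:graph} and \ref{ass:reg}, there are gains for which \eqref{observer}, \eqref{law2} solves the coordination problem. One may take $L_0$ as in Theorem \ref{thm1}, and any $L_i$ with $E_ie^{(S_i+L_iE_i)t}\to0$.
\end{theorem}
\pf Such $L_i$ exist by \eqref{single}. Put $\hat d_i=\zeta_i-L_ix_i$ and $z=\hat d_i-d_i$. From \eqref{follower} and \eqref{law2},
\[
\dot x_i=A_ix_i+B_iu_i+E_i\hat d_i-E_iz,\qquad
\dot{\hat d}_i=S_i\hat d_i+L_iE_iz .
\]
Thus $\dot z=(S_i+L_iE_i)z$ and $E_iz\to0$. Lemma \ref{lem:reg} applies to $(x_i,\hat d_i,\eta_i)$ and gives $y_i-F_0\eta_i\to0$. By \eqref{eta}, $e_i\to0$.
\epf

This completes the proof. The two remarks below only compare its conclusions with those of \cite{tang}.

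\begin{remark}\label{rem:gains}
Every gain chosen in \cite{tang} is covered. There $A_{ci}$ and $S_i+L_iE_i$ are Hurwitz, which implies our conditions on the local gains. The coupling gain is $L_0=-\mu^*P^{-1}F_0^T$, where
\[
P>0,\qquad PS_0+S_0^TP<2F_0^TF_0,\qquad \mu^*=\max\{1,1/\bar\lambda\},
\]
and $\bar\lambda$ is the least eigenvalue, over the family of graphs, of the Laplacian with the leader's row and column deleted. The left side of \eqref{graph} is the quadratic form of that matrix, summed over coordinates. So \eqref{graph} holds with $\lambda=1/\mu^*\le\bar\lambda$, and \eqref{gain} holds for small $\alpha>0$.
\end{remark}

\begin{remark}\label{rem:states}
Convergence of the estimates can be recovered afterwards. Each of the three estimation errors above satisfies $\dot z=Sz+o(1)$ and $Fz\to0$, where $(F,S)$ is $(F_0,S_0)$, $(\tilde C_i,\tilde A_i)$ or $(E_i,S_i)$. If the pair is detectable, choose $J$ with $S+JF$ Hurwitz. Then $\dot z=(S+JF)z+o(1)$, so $z\to0$. If it is not, modes hidden from the output may grow, and we claim only $e_i\to0$.
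\end{remark}

\section{Example}

The example of \cite{tang} has three followers $\ddot y_i+g_i\dot y_i+f_iy_i=u_i+h_id_i$, with states $\col(y_i,\dot y_i)$, and a harmonic leader
\[
S_0=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad F_0=\begin{bmatrix}1&0\end{bmatrix}.
\]
The followers are controllable, and \eqref{regulator} holds with $X_{i1}=0$, $U_{i1}=-h_i$, $X_{i2}=I$ and $U_{i2}=[\,f_i-1\ \ g_i\,]$. For unit weights, Lemma \ref{lem:graph} gives $\lambda=1/9$. Since $e^{-S_0s}$ is a rotation, the Gramian already converges for $\alpha=1$, and
\[
P=\frac14\begin{bmatrix}3&-1\\-1&1\end{bmatrix},\qquad L_0=\col(-18,-18).
\]
This coupling gain works for all switching among unit-weight graphs satisfying Assumption \ref{ass:graph}.

Now give the leader a hidden unstable mode, replacing $S_0$ by $\diag\{S_0,1\}$ and $F_0$ by $[\,1\ 0\ 0\,]$. Appending zero columns to $X_{i2}$ and $U_{i2}$ preserves \eqref{regulator}, and \eqref{gain} holds with $\diag\{P,0\}$ and $\col(-18,-18,0)$. Both theorems therefore apply. Yet $z_i=\col(0,0,e^t)$, $i=1,2,3$, solves \eqref{error} for every gain. So no proof through convergence of $\eta_i-r$ applies to this realization, which shows that the step we have omitted is not implicit in our argument.

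\section{Conclusions}

For stabilizable linear followers with solvable regulator equations, both DOB coordination theorems of \cite{tang} follow from a path inequality, a Gramian identity and one change of variables. The simplification comes from requiring each observer to match only its output. The argument uses symmetric coupling among the followers and connectivity at every instant. It does not address directed or merely jointly connected topologies.

\end{document}
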